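# Optimal error bounds for approximation by neural networks with scattered data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural networks; Scattered data; Reproducing kernel; Nyquist frequency; Jackson inequality

**Abstract.** We study approximation by networks $\sum_i a_i\phi(x-x_i)$ whose centres are arbitrary points with gaps at most $\Delta$. For every continuous, even, periodic $\phi$ with positive Fourier coefficients, we bound the error by an explicit weighted tail of the Fourier series of $\phi$. For every rate of decay and every $\Delta\le\pi/2$, this bound is the best possible in terms of the tails, up to an absolute constant. We deduce exact orders for finitely smooth, Gevrey, analytic and entire activation functions with regular coefficients, and a Jackson inequality in every $L^p$. A companion bound holds on $\mathbb R^d$ and on spheres, with a constant independent of the dimension.

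## 1. Introduction

A feed-forward neural network (FNN) with one hidden layer is a linear combination of units generated by one activation function. The density of such networks has long been known [6]. Early estimates of their rate of approximation include those of Barron [2] and of Mhaskar and Micchelli [16].

When a network is fitted to scattered data, its centres are prescribed by the data sites $X=\{x_1<\dots<x_n\}$, and it belongs to
$$S_X:=\operatorname{span}\{\phi(\cdot-x_i):1\le i\le n\}.\tag{1}$$
Lin, Guo, Cao and Xu [14] considered continuous, even, $2\pi$-periodic functions $\phi(x)=\sum_{k\in\mathbb Z}\lambda_ke^{\mathrm ikx}$ with all $\lambda_k>0$. We call these *admissible*. Suppose that the gaps of $X$ are at most $\Delta$. For a trigonometric polynomial $T=\phi*h$, the proof of their main theorem gives a network $N\in S_X$ with
$$\|T-N\|_\phi^2\le 2\|h\|_1^2\,\omega(\phi,\Delta).\tag{2}$$
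Here $\|\cdot\|_\phi$ is the norm of the reproducing kernel Hilbert space (RKHS) of $\phi$, and $\omega$ is the modulus of continuity. (Their printed statement differs from (2) and needs this correction; see Remark 1.) Estimate (2) never yields an error smaller than order $\Delta^{1/2}$.

Much more is known when $\lambda_k$ decays like a power. There are $L^p$ estimates [7,15,17], estimates beyond the RKHS [10], superconvergence theorems [13] and sharp inverse theorems [23]. For equally spaced centres, see [20]. For infinitely smooth kernels and scattered centres, the theory is less complete [24, Section 2.3]. The standard exponential bounds [22] do not have sharp constants in the exponent, although nearly matching bounds are known for some power series kernels on an interval [12].

The closest results for general $\phi$ come from the norming set method of Jetter, Stöckler and Ward [11]; see also [9,18]. It bounds the error by a tail
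$$t_k=t_k(\phi):=\sum_{|l|\ge k}\lambda_l .$$
In [11] the tail starts near $k=1/\Delta$. The strongest bound that we can extract from the literature combines this method with Beurling's sampling inequality [3,19]. It replaces $2\omega(\phi,\Delta)$ in (2) by
$$\min_{m<\pi/\Delta}\Big(1+\sec\frac{m\Delta}2\Big)^2t_{m+1}.\tag{3}$$
The secant blows up at the Nyquist frequency $\pi/\Delta$, and it cannot be removed from Beurling's inequality.

We show that this loss is incurred only at frequencies far above $\pi/\Delta$. Theorem 1 replaces (3) by
$$\Omega(\phi,\Delta):=\min_{1\le m<\pi/\Delta}\ \sum_{|k|>m}w_m(k)^2\lambda_k,\qquad w_m(k):=\min\Big\{2\Big\lceil\frac{|k|+m}{2m}\Big\rceil,\ 1+\sec\frac{m\Delta}2\Big\}.\tag{4}$$
Theorem 2 shows that no bound valid for all activation functions with tails at most those of $\phi$ can be smaller than $\Omega(\phi,\Delta)/240$.

For regularly decaying coefficients, the exact order is $t_{\lceil\pi/\Delta\rceil}$. Thus scattered centres lose only a constant factor against equally spaced ones. For $\lambda_k=e^{-a|k|^\alpha}$ with $0<\alpha\le1$, even (3) exceeds this order by a factor of at least $c\Delta^{-2\alpha}$. Section 3 proves the corresponding Jackson inequalities, and Section 4 treats several variables.

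## 2. Approximation of trigonometric polynomials by FNNs

We begin with notation. Convolutions, Fourier coefficients and $L^p$ norms on the circle are taken with respect to $dx/2\pi$, and $\|\cdot\|$ is the uniform norm. The trigonometric polynomials of degree at most $m$ form the space $\mathcal T_m$.

For admissible $\phi$ we have $\sum_k\lambda_k=\phi(0)$. Its RKHS $\mathcal H_\phi$ (see [1]) has the norm
$$\|f\|_\phi^2=\sum_k|\hat f(k)|^2/\lambda_k .$$
Every trigonometric polynomial can be written as $T=\phi*DT$, where $\widehat{DT}(k):=\hat T(k)/\lambda_k$.

In Sections 2 and 3 we assume
$$0<x_{i+1}-x_i\le\Delta\le\pi/2\quad(1\le i\le n),\qquad x_{n+1}:=x_1+2\pi,$$
and we put $\nu:=\lceil\pi/\Delta\rceil\ge2$. An integer $m$ satisfies $m\Delta<\pi$ exactly when $m<\nu$.

The orthogonal complement of $S_X$ in $\mathcal H_\phi$ consists of the functions vanishing on $X$. Therefore
$$P(\phi,X):=\sup_z\operatorname{dist}_\phi\big(\phi(\cdot-z),S_X\big)=\sup\{\|u\|/\|u\|_\phi:\ u\ne0,\ u|_X=0\}.\tag{5}$$
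This is the least constant such that $\operatorname{dist}_\phi(T,S_X)\le P(\phi,X)\|DT\|_1$ for all trigonometric polynomials $T$. Indeed, the inequality follows from Minkowski's inequality, and taking translated Fejér kernels for $DT$ shows that no smaller constant works.

Let $P(\phi,\Delta)$ be the supremum of $P(\phi,X)$ over all $X$ with gaps at most $\Delta$. Then $P(\phi,\Delta)^2$ is the best possible replacement for $2\omega(\phi,\Delta)$ in (2).

We set $w_m(k):=0$ for $|k|\le m$. The next lemma is an aliasing estimate for scattered points. Its proof combines the folding of frequencies used for uniform samples [5] with a comparison against $\cos mt$, in the spirit of M. Riesz and of Duffin and Schaeffer [8].

**Lemma 1.** *Let $1\le m<\nu$. There are real, bounded, piecewise continuous functions $c_1,\dots,c_n$ such that*
$$e_z(k):=1-\sum_{i=1}^nc_i(z)e^{\mathrm ik(x_i-z)}$$
*satisfies $|e_z(k)|\le w_m(k)$ for all $z$ and all $k\in\mathbb Z$.*

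**Proof.** Let $z\in[x_i,x_{i+1})$, and translate so that this interval has midpoint $0$. Put $y_0=x_{i+1}$ and $y_{2m}=x_i+2\pi$. For $1\le j\le2m-1$, let $y_j$ be a point of $X+2\pi\mathbb Z$ nearest to $j\pi/m$. Then
$$|y_j-j\pi/m|\le\Delta/2<\pi/(2m),\qquad 0\le j\le 2m.$$
Hence $y_0<\dots<y_{2m}<y_0+2\pi$, and
$$(-1)^j\cos my_j\ge\cos(m\Delta/2)>0.$$

The Lagrange basis of $\mathcal T_m$ for these $2m+1$ nodes is
$$\ell_j(z)=\prod_{l\ne j}\frac{\sin((y_l-z)/2)}{\sin((y_l-y_j)/2)} .$$
Define the weights $c_1(z),\dots,c_n(z)$ by assigning $\ell_j(z)$ to the centre $y_j$ and $0$ to all other centres. Then $e_z(k)=0$ for $|k|\le m$.

All numerators in $\ell_j(z)$ are nonnegative, and exactly $j$ denominators are negative. So $(-1)^j\ell_j(z)\ge0$. Since $\cos mt$ is reproduced,
$$\sum_j|\ell_j(z)|\,|\cos my_j|=\sum_j\ell_j(z)\cos my_j=\cos mz\le1.\tag{6}$$
In particular $\sum_j|\ell_j(z)|\le\sec(m\Delta/2)$, which gives $|e_z(k)|\le1+\sec(m\Delta/2)$.

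Now let $k>m$ and $q=\lceil(k-m)/(2m)\rceil$, so that $|k-2qm|\le m$. The function $g(t)=e^{\mathrm ikt}-(-1)^qe^{\mathrm i(k-2qm)t}$ satisfies
$$|g(t)|=|(-e^{2\mathrm imt})^q-1|\le\min\{2,\ 2q|\cos mt|\}.$$
Its second term lies in $\mathcal T_m$ and is reproduced. By (6),
$$|e_z(k)|=\Big|g(z)-\sum_j\ell_j(z)g(y_j)\Big|\le2+2q=2\Big\lceil\frac{k+m}{2m}\Big\rceil .$$
Negative $k$ follow by conjugation. □

For $h\in L^1$ we define the network
$$N_mh(x):=\sum_{i=1}^n\Big(\frac1{2\pi}\int_{-\pi}^{\pi}c_i(z)h(z)\,dz\Big)\phi(x-x_i).\tag{7}$$
We write $\omega_r$ for the modulus of smoothness of order $r$ in the uniform norm. Our main result applies in particular to $h=DT$, for $T$ of any degree.

**Theorem 1.** *Let $\phi$ be admissible and $1\le m<\nu$. For every $h\in L^1$,*
$$\|\phi*h-N_mh\|_\phi^2\le\|h\|_1^2\sum_{|k|>m}w_m(k)^2\lambda_k .$$
*Thus $P(\phi,\Delta)^2\le\Omega(\phi,\Delta)$. Moreover,*
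$$\Omega(\phi,\Delta)\le25\sum_{|k|\ge\nu}(k/\nu)^2\lambda_k\qquad\text{and}\qquad\Omega(\phi,\Delta)\le6\,(3/2)^r\omega_{2r}(\phi,\Delta)\quad(r=1,2,\dots).\tag{8}$$

**Proof.** The error equals $\frac1{2\pi}\int R(\cdot,z)h(z)\,dz$, where
$$R(x,z)=\phi(x-z)-\sum_ic_i(z)\phi(x-x_i)=\sum_k\lambda_ke_z(k)e^{\mathrm ik(z-x)}.\tag{9}$$
Since $\|R(\cdot,z)\|_\phi^2=\sum_k\lambda_k|e_z(k)|^2$, the first assertion follows from Lemma 1 and Minkowski's inequality.

For $m=\nu-1$ and $|k|\ge\nu$ we have $w_m(k)\le3+|k|/m\le5|k|/\nu$. This gives the first bound in (8).

For $m=\lfloor\pi/(2\Delta)\rfloor$ we have $w_m(k)^2\le(1+\sqrt2)^2<6$. If $|k|>m$, the mean of $2-2\cos kt$ over $[0,\Delta]$ is at least $2-4/\pi>2/3$. The central difference of $\phi$ at $0$ of order $2r$ and step $t$ has modulus $\sum_k\lambda_k(2-2\cos kt)^r$. Averaging in $t$ and using Jensen's inequality gives $\omega_{2r}(\phi,\Delta)\ge(2/3)^rt_{m+1}$, and the second bound follows. □

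To state the optimality of Theorem 1, write $\psi\prec\phi$ if $\psi$ is admissible and $t_k(\psi)\le t_k(\phi)$ for all $k\ge0$.

**Theorem 2.** *Let $\phi$ be admissible.*

*(i) For every $\Delta\le\pi/2$,*
$$\frac1{240}\,\Omega(\phi,\Delta)\le\sup_{\psi\prec\phi}P(\psi,\Delta)^2\le\Omega(\phi,\Delta).$$

*(ii) If $\lambda_0\ge\lambda_1\ge\cdots$, then $P(\phi,\Delta)^2\ge t_\nu/2$. This lower bound already holds for $2\nu$ equally spaced centres.*

*(iii) If $\lambda_{k+1}/\lambda_k\to0$, then Theorem 1 is asymptotically exact, constant included:*
$$\sup_{\Delta<\pi/m}P(\phi,\Delta)^2=(16+o(1))\,t_{m+1},\qquad m\to\infty .$$

**Proof.** (i) The weight $w_m(k)^2$ is nondecreasing in $|k|$. Each sum in (4) is therefore a combination of tails with nonnegative coefficients, and the upper bound follows from Theorem 1.

Let $M$ denote the supremum. Take finitely many distinct positive integers $k_j$, and numbers $b_j>0$ with $\sum_{k_j\ge k}b_j\le t_k$ for every $k$. Then
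$$\psi:=\tfrac12\phi+\tfrac12\sum_jb_j\cos k_jx\ \prec\ \phi.$$
If $u=\sum_ja_j\sin k_jx$ vanishes on a set with gaps at most $\Delta$, then (5) yields
$$\|u\|^2\le M\|u\|_\psi^2\le2M\sum_ja_j^2/b_j.\tag{10}$$
Taking $u=\sin\nu x$ and $b=t_\nu$ gives $t_\nu\le2M$.

Let $m$ be the least positive integer with $t_{m+1}\le10M$, so that $m<\nu$. Put $s=\sec(m\Delta/2)$. If $s<3$, then $\Omega(\phi,\Delta)\le16t_{m+1}\le160M$ and we are done.

Suppose that $s\ge3$. Then $m\Delta\ge2\pi/3$, so $m\ge2$ and $3m\ge\nu$. Consequently $t_m>10M$ and $t_{3m}\le2M$. Let $L$ be the largest odd integer not exceeding $s$. In what follows $j$ runs over $1,3,\dots,L$. Put
$$k_j=jm,\qquad b_j=t_{jm}-t_{(j+2)m}\quad(j<L),\qquad b_L=t_{Lm},\qquad B=\sum_{j\ge3}j^2b_j .$$
These numbers satisfy the condition preceding (10), and $b_1>8M$.

We have $w_m(k)\le j+3$ for $jm\le|k|<(j+2)m$, and $w_m(k)\le1+s<L+3$ for all $k$. Hence
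$$\Omega(\phi,\Delta)\le16t_{m+1}+4B.\tag{11}$$

To bound $B$, let $y=(\pi-m\Delta)/2$, so that $\sin y=1/s$, and define
$$u(x)=\sin mx-\frac{\sin y}{\sum_{j\ge3}b_j\sin^2jy}\ \sum_{j\ge3}b_j\sin (jy)\sin (jmx) .$$
This function is odd, changes sign under translation by $\pi/m$, and vanishes at $y/m$. So it vanishes at all points $l\pi/m$ and $(l\pi\pm y)/m$. Their gaps are $y/m\le\Delta$ and $(\pi-2y)/m=\Delta$.

For $j\le s$ we have $jy\le y/\sin y\le\pi/2$, and thus $\sin jy\ge(2/\pi)j\sin y$. Also $\|u\|^2\ge\|u\|_2^2\ge1/2$. Now (10) gives
$$\frac1{4M}\le\frac1{b_1}+\frac{\sin^2y}{\sum_{j\ge3}b_j\sin^2jy}\le\frac1{8M}+\frac{\pi^2}{4B}.$$
So $B\le2\pi^2M<20M$, and (11) gives $\Omega(\phi,\Delta)\le240M$.

(ii) The function
$$u(x)=(1+e^{-2\mathrm i\nu x})\sum_{k\ge\nu}\lambda_ke^{\mathrm ikx}$$
vanishes at $2\nu$ equally spaced points, and $u(0)=t_\nu$. For $k\ge\nu$ we have $|k-2\nu|\le k$, so $\lambda_{k-2\nu}\ge\lambda_k$. The triangle inequality gives $\|u\|_\phi\le2(t_\nu/2)^{1/2}$, and (5) proves the claim.

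(iii) Here $t_{m+1}\sim2\lambda_{m+1}$. The upper bound follows from Theorem 1, because $w_m(m+1)\le4$ and $w_m(k)\le3+|k|/m$.

For the lower bound take $u(x)=(1+\cos x)\cos mx$. Then $u(0)=2$ and $\|u\|_\phi^2\sim1/(8\lambda_{m+1})$. Counted with multiplicity, $u$ has $2m+2$ zeros $z_i$ with gaps at most $\pi/m$, and $u$ is a multiple of $\prod_i\sin((x-z_i)/2)$.

Replace $(z_i)$ by a proper convex combination of $(z_i)$ and $2m+2$ equally spaced points. The new points are distinct and have gaps less than $\pi/m$. As they return to $(z_i)$, the corresponding products converge in $\mathcal T_{m+1}$. By (5), the supremum is at least $4/\|u\|_\phi^2\sim16t_{m+1}$. □

**Remark 1.** Theorem 1 of [14] is printed with $\|T\|_1/\lambda_0$ in place of $\|h\|_1$ in (2), because its proof uses $|\int h|$ where $\int|h|$ is required. The printed form is false.

To see this, let $X$ be the $2\nu$ zeros of $T=\sin\nu x$. Then $T$ is orthogonal to $S_X$ both in $\mathcal H_\phi$ and in $L^2$. Hence, for $1\le p\le\infty$,
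$$\operatorname{dist}_\phi(T,S_X)^2=\frac1{2\lambda_\nu}\to\infty,\qquad\operatorname{dist}_p(T,S_X)\ge\frac12.\tag{12}$$
The second relation also contradicts [14, Theorem 3]. As for the corrected bound (2), inequality (8) gives $\Omega(\phi,\Delta)\le18\,\omega(\phi,\Delta)$, so Theorem 1 contains it up to the constant.

## 3. Approximation and interpolation by FNNs

Let $I_Xf\in S_X$ be the network that interpolates $f$ on $X$. On $\mathcal H_\phi$, the operator $I_X$ is the orthogonal projection onto $S_X$. For every admissible $\phi$, Theorem 1 and (5) therefore give
$$\|f-I_Xf\|\le\Omega(\phi,\Delta)^{1/2}\|f\|_\phi,\qquad\|\phi*h-I_X(\phi*h)\|\le\Omega(\phi,\Delta)\|h\|_1 .$$

To obtain exact orders for an individual $\phi$, we need some regularity. Call an admissible $\phi$ *regular* if $\lambda_0\ge\lambda_1\ge\cdots$ and one of the following holds.

(A) $\limsup_{k\to\infty}\lambda_{k+1}/\lambda_k<1$.

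(B) The sequences $\lambda_k$ and $1/\lambda_k$ are convex for large $k$. Further, there is a constant $K$ such that for each large $\nu$ some integer $J\in[2,\nu/6]$ satisfies
$$\sum_{k\ge\nu-3J}\rho(k)^2\lambda_k\le KJ\lambda_\nu,\qquad\rho(k):=\min\{k/\nu,\ \nu/J\}.\tag{13}$$

Condition (A) covers $\lambda_k=e^{-a|k|^\alpha}$ with $\alpha\ge1$, and $\phi(x)=e^{a\cos x}$, for any $a>0$. Condition (B) covers $\lambda_k=e^{-a|k|^\alpha}$ with $0<\alpha<1$ (take $J=\lfloor\nu^{1-\alpha}\rfloor$). It also covers $\lambda_k=(1+k^2)^{-\beta/2}$ with $\beta>1$ (take $J=\lfloor\nu/6\rfloor$).

In the rest of this section $\phi$ is regular, $\Delta$ is smaller than a constant depending only on $\phi$, and $c,C>0$ depend only on $\phi$. We write $\mu_k=1/\lambda_k$ for $k\ge0$, and $\mu_{-1}=0$.

The first lemma localizes the weights in (7). Estimating the error through a localized kernel such as (9) follows the approach of DeVore and Ron [7].

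**Lemma 2.** *There is a linear map $N:L^1\to S_X$ such that*
$$\|\phi*h-Nh\|_p\le C\lambda_\nu\|h\|_p\quad(1\le p\le\infty),\qquad\|\phi*h-Nh\|_\phi^2\le C\lambda_\nu\|h\|_2^2 .$$
*Moreover, $\Omega(\phi,\Delta)\le Ct_\nu$.*

**Proof.** For a network of the form (7), the error has the kernel $R(x,z)$ of (9). Its squared RKHS norm is the quadratic form in $h$ with kernel
$$Q(z,z')=\sum_k\lambda_ke_z(k)\overline{e_{z'}(k)}\,e^{\mathrm ik(z-z')}.$$
By Young's inequality, it suffices to find $H$ with $\|H\|_1\le C\lambda_\nu$ such that $|R(x,z)|\le H(z-x)$ and $|Q(z,z')|\le H(z-z')$.

In case (A) take $N=N_{\nu-1}$. Then $|R|$, $|Q|$ and $\Omega$ are all at most $25\sum_{|k|\ge\nu}(k/\nu)^2\lambda_k\le C\lambda_\nu$.

In case (B) take $m=\nu-J$. Since $\pi/\Delta>\nu-1$,
$$\cos(m\Delta/2)\ge1-m\Delta/\pi\ge J/(2\nu).$$
Hence $w_m(k)\le C\rho(|k|)$. Define $N$ by (7), with $c_i(z)$ replaced by $c_i(z)W(x_i-z)$, where
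$$W(t)=\sum_{|l|<J}J^{-2}(J-|l|)e^{\mathrm ilt},\qquad W(0)=1.$$
In $R$ and $Q$, the sequence $e_z$ is then replaced by $\tilde e_z(k)=\sum_l\hat W(l)e_z(k+l)$.

Let $\delta$ denote the forward difference, and put $k_0=\nu-2J$. We have $\sum_l|\delta^r\hat W(l)|\le(2/J)^r$ for $r=0,1,2$. For $k\ge\nu-3J$ we also have $\frac12\le\rho(k)\le\rho(k+2J)\le2\rho(k)$.

Let $b$ be $\tilde e_z$, or $\tilde e_z\overline{\tilde e_{z'}}$, or the reflection of either in $k=0$. These facts and the product rule for differences give
$$b(k)=0\quad(0\le k\le k_0+1),\qquad|\delta^rb(k)|\le CJ^{-r}\rho(k)^2\quad(k\ge k_0,\ r=0,1,2).$$
Put $G(t)=\sum_{k\ge0}\lambda_kb(k)e^{\mathrm ikt}$. By (13), $|G|\le CJ\lambda_\nu$. Two summations by parts give
$$|1-e^{\mathrm it}|^2|G(t)|\le C\sum_{k\ge k_0}\rho(k)^2\big(J^{-2}\lambda_k+J^{-1}|\delta\lambda_k|+\delta^2\lambda_k\big).\tag{14}$$

By convexity, $l|\delta\lambda_k|\le\lambda_{k-l}$ for $k\ge k_0$ and $1\le l\le J$. Taking $l=J$ and using (13), the first two terms in (14) contribute at most $C\lambda_\nu/J$. Taking $k=k_0$, summing over $l$ and using (13) again, we get
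$$|\delta\lambda_{k_0}|\le C\lambda_\nu/J.\tag{15}$$
The third sum in (14) equals
$$\rho(k_0)^2|\delta\lambda_{k_0}|+\sum_{k>k_0}\big(\rho(k)^2-\rho(k-1)^2\big)|\delta\lambda_k| .$$
Here $\rho(k)^2-\rho(k-1)^2\le2\rho(k)/\nu\le\rho(k)^2/J$, so this sum is also at most $C\lambda_\nu/J$.

We may therefore take $H(t)=C\lambda_\nu\min\{J,\ J^{-1}t^{-2}\}$ on $[-\pi,\pi]$, which has $\|H\|_1\le C\lambda_\nu$.

Finally, $\Omega\le CJ\lambda_\nu$ by (13). By (15) and convexity, $\lambda_{\nu+l}\ge\lambda_\nu/2$ for $0\le l\le cJ$. Hence $J\lambda_\nu\le Ct_\nu$. □

We also need an inequality of Bernstein type, whose proof is the classical Fejér kernel argument.

**Lemma 3.** *If $T\in\mathcal T_r$ and $1\le p\le\infty$, then $\|DT\|_p\le C\mu_r\|T\|_p$.*

**Proof.** In case (A), use $|\hat T(k)|\le\|T\|_p$ and $\sum_{k=0}^r\mu_k\le C\mu_r$.

In case (B), write $\mu_{|k|}=\mu_0+\sum_{j=0}^{r-1}d_j(|k|-j)_+$ for $|k|\le r$. Here $d_0=\mu_1-\mu_0$, and $d_j=\mu_{j+1}-2\mu_j+\mu_{j-1}$ for $j\ge1$. For $|k|\le r$,
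$$(|k|-j)_+=(r-j-|k-r|)_++(r-j-|k+r|)_+ .$$
Each term on the right is the coefficient sequence of a modulated Fejér kernel with $L^1$ norm $r-j$. Only finitely many $d_j$ are negative, so the norm of $D$ on $\mathcal T_r$ is at most
$$\mu_0+2\sum_{j<r}|d_j|(r-j)\le2\mu_r+Cr.$$
It remains to note that $r\lambda_r\le\phi(0)$. □

Let $E_r(f)_\phi$ and $E_r(f)_p$ be the errors of best approximation from $\mathcal T_r$ in the two norms, with $\mathcal T_{-1}=\{0\}$. The next two theorems take the place of Theorems 2 and 3 of [14].

**Theorem 3.** *We have $\frac12t_\nu\le P(\phi,\Delta)^2\le Ct_\nu$. For every $f\in\mathcal H_\phi$,*
$$\|f-I_Xf\|_\phi\le E_{\nu-1}(f)_\phi+C\Big(\lambda_\nu\sum_{|k|<\nu}\frac{|\hat f(k)|^2}{\lambda_k^2}\Big)^{1/2}.$$

**Proof.** The first claim combines Theorem 1, Theorem 2(ii) and Lemma 2. For the second, let $T$ be the Fourier sum of $f$ of degree $\nu-1$. Then
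$$\|f-I_Xf\|_\phi\le\|f-T\|_\phi+\|T-N(DT)\|_\phi,$$
and Lemma 2 bounds the last term. □

**Theorem 4.** *Let $1\le p\le\infty$ and $f\in L^p$, with $f$ continuous if $p=\infty$. Then*
$$\operatorname{dist}_p(f,S_X)\le E_{\nu-1}(f)_p+C\lambda_\nu\sum_{j=0}^{\nu-1}(\mu_j-\mu_{j-1})E_{j-1}(f)_p.\tag{16}$$
*Moreover, with $X$ ranging over all sets with gaps at most $\Delta$,*
$$\tfrac12\lambda_\nu\le\sup_X\ \sup_{\|h\|_p\le1}\operatorname{dist}_p(\phi*h,S_X)\le C\lambda_\nu.\tag{17}$$

**Proof.** Lemma 2 and (12) give (17).

For (16), fix $\varepsilon>E_{\nu-1}(f)_p$. For $i\ge0$, let $r_i$ be the least $r\ge-1$ with $E_r(f)_p\le2^i\varepsilon$, and let $T_i\in\mathcal T_{r_i}$ be a best approximant. Then $\nu-1\ge r_0\ge r_1\ge\cdots$, and $T_i=0$ for large $i$. Also $\|T_i-T_{i+1}\|_p\le3\cdot2^i\varepsilon$. By Lemma 3,
$$\|DT_0\|_p\le C\sum_i2^i\varepsilon\,\mu_{r_i}=C\sum_{j=0}^{\nu-1}(\mu_j-\mu_{j-1})\sum_{i:\,r_i\ge j}2^i\varepsilon .$$
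If $r_i\ge j$, then $2^i\varepsilon<E_{j-1}(f)_p$. So the inner sum is at most $2E_{j-1}(f)_p$. By Lemma 2,
$$\operatorname{dist}_p(f,S_X)\le\varepsilon+C\lambda_\nu\|DT_0\|_p .$$
Letting $\varepsilon$ decrease to $E_{\nu-1}(f)_p$ proves (16). □

**Remark 2.** For power decay, the orders in Theorems 3 and 4 are essentially known [7,13,15,17]. The gain is for faster decay, where a constant factor in the index of $\lambda_\nu$ changes the order. For example, let $\lambda_k=q^{|k|}$ and $E_j(f)_p=O(\theta^j)$ with $0<q<\theta<1$. Then (16) gives the error $O(\theta^{\pi/\Delta})$, with no separation condition on the centres.

## 4. Approximation by FNNs in several variables

Let $\mathbb M$ be $\mathbb R^d$ or the unit sphere $\mathbb S^d$, with geodesic distance $\varrho$. Let $\phi$ be real, continuous and even on $\mathbb R$, and $2\pi$-periodic if $\mathbb M=\mathbb S^d$. Assume that the kernel $\phi(\varrho(x,y))$ is positive definite, and denote its RKHS by $\mathcal H_\phi$. The networks are now $\sum_ia_i\phi(\varrho(x,x_i))$.

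Along a unit speed geodesic the kernel equals $\phi(t-t')$. By Bochner's theorem,
$$\phi(t)=\int_{\mathbb R}e^{\mathrm i\xi t}\,d\Lambda(\xi)$$
for a finite, even, positive measure $\Lambda$. In the periodic case, $\Lambda$ has mass $\lambda_k$ at $k$.

Let $P_{\mathbb M}(\phi,\Delta)$ be the supremum of the quantity (5) over all locally finite sets $X$ that meet every closed ball of radius $\Delta/2$. For $\mathbb S^1$ this is $P(\phi,\Delta)$. Put $\sigma=\pi/\Delta$.

We restrict a function to a geodesic through its maximum, as Olevskii and Ulanovskii [19] do for band-limited functions. The following lemma, which rests on Valiron's interpolation formula (see [4]), removes the band limitation.

**Lemma 4.** *Let $g(t)=\int e^{\mathrm i\xi t}d\eta(\xi)$ be real, where $\int(1+|\xi|)\,d|\eta|<\infty$. Suppose that $|g|\le g(0)$ on $\mathbb R$, and that $g(a)=0$ for some $a\in(0,\pi/(2\sigma)]$. Then*
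$$g(0)\le\frac{2\pi}{\sigma-s}\int(|\xi|-s)_+\,d|\eta|(\xi),\qquad0<s<\sigma .$$

**Proof.** Put $\theta=as\in(0,\pi/2)$ and $F(\xi)=e^{\mathrm ia\xi}-\mathrm i(\xi/s)\sin\theta$. Since $g(a)=g'(0)=0$, we have $\int F\,d\eta=0$.

As $F(s)=F(-s)$, the $2s$-periodic extension $\tilde F$ of $F|_{[-s,s]}$ is continuous. Both $F$ and $\tilde F$ are Lipschitz with constant $2a$, so
$$|F(\xi)-\tilde F(\xi)|\le4a(|\xi|-s)_+ .$$
Direct integration gives $\tilde F(\xi)=\sum_j\alpha_je^{\mathrm ij\pi\xi/s}$, where
$$\alpha_0=\frac{\sin\theta}\theta,\qquad\alpha_j=(-1)^{j+1}\sin\theta\,\Big(\frac1{j\pi-\theta}-\frac1{j\pi}\Big)\quad(j\ne0).$$
The expressions in parentheses are positive, and their sum is $1/\theta-\cot\theta$. Hence $\alpha_0-\sum_{j\ne0}|\alpha_j|=\cos\theta$. It follows that
$$g(0)\cos\theta\le\sum_j\alpha_jg(j\pi/s)=\int(\tilde F-F)\,d\eta\le4a\int(|\xi|-s)_+\,d|\eta| .$$
Finally, $4a\le2\pi/\sigma$ and $\cos\theta\ge1-2\theta/\pi\ge1-s/\sigma$. □

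**Theorem 5.** *(i) In every dimension,*
$$P_{\mathbb M}(\phi,\Delta)^2\le4\pi^2\inf_{0<s<\sigma}\int\frac{(|\xi|-s)_+^2}{(\sigma-s)^2}\,d\Lambda(\xi).$$

*(ii) Let $\mathbb M=\mathbb R^d$ and $\phi(|x|)=\int e^{\mathrm i\xi\cdot x}\Phi(|\xi|)\,d\xi$, with $\Phi$ positive and nonincreasing. Put $\tau(s)=\Lambda((s,\infty))$. Then $P_{\mathbb M}(\phi,\Delta)^2\ge\tau(\sigma)$. If $\log\tau$ is concave on $[0,\infty)$, then for all $\Delta>0$,*
$$\tau(\pi/\Delta)\le P_{\mathbb M}(\phi,\Delta)^2\le4\pi^2e^2\,\tau(\pi/\Delta).$$

*(iii) Let $\mathbb M=\mathbb S^d$, and let $\phi$ be admissible with $\lambda_{k+1}/\lambda_k\to q\in(0,1)$. Then $c\lambda_\nu\le P_{\mathbb M}(\phi,\Delta)^2\le C\lambda_\nu$ for $\Delta\le\pi/2$, where $c,C>0$ depend on $\phi$ but not on $d$.*

**Proof.** (i) We may assume $\int\xi^2d\Lambda<\infty$, since otherwise the right side is infinite. It suffices to bound $\|u\|$ for real $u\neq0$ with $\|u\|_\phi\le1$ and with a zero in every closed ball of radius $\Delta/2$.

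We may also assume that $|u|$ attains its supremum. On the sphere this is automatic. On $\mathbb R^d$, choose $z_l$ with $|u(z_l)|\to\|u\|$ and pass to a weak limit of the translates $u(\cdot+z_l)$. The unit ball of $\mathcal H_\phi$ is equicontinuous, so the convergence is locally uniform and the condition on the zeros is preserved.

After a change of sign, there is a unit speed geodesic $\gamma$ with $u(\gamma(0))=\|u\|$ and $u(\gamma(a))=0$, where $0<a\le\Delta/2$. The map $\phi(\varrho(\cdot,\gamma(t)))\mapsto e^{-\mathrm i\xi t}$ into $L^2(\Lambda)$ preserves inner products. Hence
$$u(\gamma(t))=\int e^{\mathrm i\xi t}v(\xi)\,d\Lambda(\xi)\qquad\text{with}\quad\int|v|^2d\Lambda\le1 .$$
Apply Lemma 4 with $d\eta=v\,d\Lambda$, and then the Cauchy–Schwarz inequality.

(ii) The measure $\Lambda$ is the marginal of $\Phi(|\xi|)\,d\xi$ in the variable $\xi_1$. For $\sigma'>\sigma$, put
$$u(x)=(1+e^{-2\mathrm i\sigma'x_1})\int_{\xi_1>\sigma'}e^{\mathrm i\xi\cdot x}\Phi(|\xi|)\,d\xi .$$
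As in Theorem 2(ii), $u(0)=2\tau(\sigma')$ and $\|u\|_\phi\le2\tau(\sigma')^{1/2}$. The function $u$ vanishes on parallel hyperplanes with spacing $\pi/\sigma'<\Delta$. These contain a translated lattice that meets every closed ball of radius $\Delta/2$. So $P_{\mathbb M}^2\ge\tau(\sigma')$, and we let $\sigma'\downarrow\sigma$.

For the upper bound we use a standard comparison of moments and tails (cf. [21]). By concavity there is $b\ge0$ with $\tau(t)\le\tau(\sigma)e^{-b(t-\sigma)}$ for $t\ge0$. If $b\sigma\le2$, then $P_{\mathbb M}^2\le\phi(0)=2\tau(0)\le2e^2\tau(\sigma)$. Otherwise take $s=\sigma-2/b$ in (i), and note that
$$\int(|\xi|-s)_+^2\,d\Lambda=4\int_s^\infty(t-s)\tau(t)\,dt\le e^2(\sigma-s)^2\tau(\sigma).$$

(iii) The upper bound is (i) with $s=\sigma-1$. For the lower bound, let $k=\lfloor\sigma\rfloor+1\in\{\nu,\nu+1\}$ and $\gamma(t)=(\cos t,\sin t,0,\dots,0)$. Put
$$u(x)=\frac1{2\pi}\int_{-\pi}^\pi\phi(\varrho(x,\gamma(t)))\cos kt\,dt .$$
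Then $u(\gamma(0))=\lambda_k$ and $\|u\|_\phi^2=\lambda_k/2$.

If $\cos kt_0=0$, reflection in the hyperplane orthogonal to $\gamma'(t_0)$ changes the sign of $u$. So $u$ vanishes on that hyperplane. Every point of $\mathbb S^d$ is within $\pi/(2k)<\Delta/2$ of one of these hyperplane sections. By compactness, they contain a finite set that meets every closed ball of radius $\Delta/2$. Thus $P_{\mathbb M}^2\ge2\lambda_k\ge c\lambda_\nu$. □

**Remark 3.** The inverse multiquadric $\phi(t)=(1+t^2)^{-\beta}$, $\beta>0$, is a mixture of Gaussians, so the lower bound in (ii) applies to it in every dimension. Its measure $\Lambda$ has a density of order $|\xi|^{\beta-1}e^{-|\xi|}$ at infinity. Taking $s=\sigma-1$ in (i), we obtain
$$P_{\mathbb R^d}(\phi,\Delta)^2\asymp\Delta^{1-\beta}e^{-\pi/\Delta},\qquad\Delta\le\pi/2,$$
with constants depending only on $\beta$. Theorem 5 uses centres throughout $\mathbb M$, and it makes no claim about domains with boundary.
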